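# Forward regression with many responses: sure screening from fewer than $p_0\log p$ observations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study unified forward regression (UFR) in a linear model with $q$ responses and $p$ correlated predictors, of which $p_0$ are relevant. Bizuayehu, Li and Xu (2022) obtain its sure screening property when the sample size $n$ exceeds $p_0^6\log p$ times a power of the inverse signal strength. We show that UFR finds all relevant predictors in $O(p_0)$ steps once $n\gtrsim p_0\log(ep_0)+\omega\log p$ and an explicit signal condition holds. Here $\omega\in[1,p_0]$ measures the overlap among the rows of the coefficient matrix. No incoherence is assumed, $q$ is unrestricted, and $n$ may be far below $p_0\log p$, where the sparse Riesz condition fails. A blockwise version of UFR needs only $n\gtrsim p_0+\omega\log p+\sigma^2b_{\min}^{-2}(\sqrt{q\log p}+\log p)$ in ultra-high dimensions, where $b_{\min}$ is the smallest nonzero row norm and $\sigma^2I_q$ is the error covariance. Lower bounds show that none of these terms can be reduced in general.

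**KEYWORDS** Forward regression; minimax sample size; multivariate regression; sparse Riesz condition; sure screening

## 1. Introduction

Genomic studies often regress hundreds of traits on a much larger common pool of predictors (Peng et al., 2010). A standard first step is to reduce the pool to a set smaller than the sample size that still contains every relevant predictor. A method that does so with probability tending to one has the sure screening property (Fan & Lv, 2008).

For one response, Wang (2009) proved this property for forward regression. Kolar and Xing (2010) and Bizuayehu et al. (2022) extended his argument to the procedure that minimizes the residual sum of squares pooled over the responses. The latter authors call it unified forward regression (UFR). Suppose that $\log p=O(n^{\xi})$, that there are $p_0=O(n^{\xi_0})$ relevant predictors, and that the nonzero coefficients are at least of order $n^{-\xi_{\min}}$. Theorem 4.1 of Bizuayehu et al. (2022) states that UFR screens within $O(n^{2\xi_0+4\xi_{\min}})$ steps if

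$$\xi+6\xi_0+12\xi_{\min}<1.\tag{1}$$

Kolar and Xing (2010) have the same exponents.

Sharper analyses of greedy methods are known for one response. Zhang (2011) and Kozbur (2020) obtain Lasso-type error bounds after $O(p_0)$ steps, and Zhu (2026) gives a nearly linear step count for screening in continuous time. Like the three screening results above, the first two rely on sparse eigenvalues of the sample Gram matrix. By a volume argument, such a sparse Riesz condition forces $n\gtrsim p_0\log(p/p_0)$, however many responses are observed.

Several responses can lower this requirement (Jin & Rao, 2013), but the algorithmic guarantees we know of restrict the correlation among predictors. Obozinski et al. (2011) show that the group Lasso recovers the support from order $\psi\log p$ observations, where $\psi$ is their sparsity-overlap function. They assume an irrepresentable condition. Blanchard and Davies (2012) treat rank-aware pursuits for noiseless data and independent Gaussian predictors. Gribonval et al. (2008) and Eldar and Rauhut (2010) treat random coefficients and nearly orthogonal designs. When the coefficients may depend on the realized design, pooled greedy rules gain nothing from rank (Davies & Eldar, 2012).

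There is also a gap in signal strength. With unit error variance, the selection guarantees for the group Lasso require squared row norms of order at least $q/n$ (Lounici et al., 2011; Obozinski et al., 2011). In the normal means model, the threshold is only $(\sqrt{q\log p}+\log p)/n$ (Butucea et al., 2023; see also Kolar et al., 2011).

In this paper we show that forward regression achieves both gains for any predictor covariance with bounded spectrum. After fixing notation (Section 2), we prove that UFR, without modification, screens in $O(p_0)$ steps at sample sizes that can be far below $p_0\log p$ (Section 3). We then weaken the signal condition by running UFR over a few blocks of data (Section 4), and prove matching lower bounds (Section 5). Section 6 concludes, and the Appendix contains the proofs.

## 2. Notation and assumptions

We observe $n$ independent copies of $(\mathbf y,\mathbf x)\in\mathbb R^q\times\mathbb R^p$, where

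$$\mathbf y=B^\top\mathbf x+\varepsilon$$

and $p\ge n$. Let $Y$ and $X$ be the data matrices. The coefficient matrix $B$ is nonrandom, with rows $\beta_{(k)}^\top$. Put

$$S=\{k:\beta_{(k)}\ne0\},\qquad p_0=|S|\ge1,\qquad b_{\min}=\min_{k\in S}\|\beta_{(k)}\|.$$

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For an index set $M$, $X_M$ collects the corresponding columns of $X$, and $B_M$ the corresponding rows of $B$. Let $Q_M$ be the projection onto the orthogonal complement of the columns of $X_M$.

Two quantities govern the results. For nonempty $T\subset S$, let $b_T^2=\|B_T\|_F^2/|T|$. The *overlap* of $B$ is

$$\omega=\max_{\emptyset\ne T\subset S}\frac{\|B_T\|^2}{b_T^2}.$$

This is the largest ratio of the number of rows of $B_T$ to its stable rank $\|B_T\|_F^2/\|B_T\|^2$. Hence

$$\max(1,p_0/q)\le\omega\le\min(p_0,\|B\|^2/b_{\min}^2).\tag{2}$$

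For example, if the entries of $B_S$ have a common magnitude and independent random signs, then $\omega=O_P(1+p_0/q)$. The *noise level* at complexity $h>0$ is

$$\mathcal N(h)=\|\Sigma_\varepsilon\|_F\sqrt h+\|\Sigma_\varepsilon\|\,h,$$

where $\Sigma_\varepsilon=\operatorname{var}(\varepsilon)$. It equals $\sigma^2(\sqrt{qh}+h)$ when $\Sigma_\varepsilon=\sigma^2I_q$.

## 3. Unified forward regression

UFR starts from a set $S^{(0)}$, empty unless stated otherwise, and repeats the following for $\ell=1,2,\dots$.

(i) Find $k_\ell\notin S^{(\ell-1)}$ minimizing $\|Q_{S^{(\ell-1)}\cup\{k\}}Y\|_F^2$ over $k$.

(ii) Set $S^{(\ell)}=S^{(\ell-1)}\cup\{k_\ell\}$.

The following two assumptions are in force throughout.

**Assumption 3.1:** $\mathbf x=\Sigma^{1/2}\mathbf z$, where the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$. The vector $\mathbf z$ has a spherically symmetric density and identity covariance, and $\mathrm E\exp(\eta z_1^2)\le K$. Here $\kappa,\eta,K$ are positive constants.

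**Assumption 3.2:** $\varepsilon\sim N(0,\Sigma_\varepsilon)$ is independent of $\mathbf x$. The matrix $\Sigma_\varepsilon$ is unknown and may be singular.

Both follow from the hypotheses of Theorem 4.1 of Bizuayehu et al. (2022), since a standardized coordinate of an elliptical vector has the law of $z_1$. We drop their upper bound on the coefficients, their bounds on $\operatorname{var}(\mathbf y)$, and their requirement that a relevant predictor affect every response. Below, the constant $C$ and the integer $L$ depend only on $(\kappa,\eta,K)$.

**Theorem 3.1:** *There exist $C$ and $L$ such that, if*

$$n\ge C\{p_0\log(ep_0)+\omega\log p\}\quad\text{and}\quad nb_{\min}^2\ge C\,\mathcal N\{p_0\log(ep_0)+\log p\},$$

*then $\mathrm P(S\subset S^{(Lp_0)})\ge1-3p^{-2}$.*

The factor $\log p$ is multiplied by the overlap and not by the sparsity. When the nonzero rows have equal norms, $\omega$ is within a factor $\kappa$ of the function $\psi$ of Obozinski et al. (2011). No irrepresentable condition is needed here, and UFR may select irrelevant predictors along the way.

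Theorem 3.1 is a special case of the next result, which bounds the number of missed predictors and allows a nonempty starting set.

**Theorem 3.2:** *There exist $C$ and $L$ with the following property. Let $S^{(0)}=M_0$ be nonrandom, let $s=|S\setminus M_0|\ge1$, and let $h\ge\log p$. If*

$$n\ge C\big[|M_0|+s+\omega\log p+\min\{\omega h,\,s\log(es)\}\big],\qquad nb_{\min}^2\ge C\,\mathcal N(h),\tag{3}$$

*then, with probability at least $1-3p^{-2}$,*

$$|S\setminus S^{(Ls)}|\le \frac{s\log(es)}{h}.$$

The proof avoids a union bound over all models of size $Ls$. At any step, only $O(s)$ candidates have an appreciable population effect. Along a fixed sequence of selections, each step spent on another candidate multiplies the probability bound for that sequence by $p^{-2}$. These factors pay for the $p$ choices available at such a step, leaving an effective number $e^{O(s\log(es))}$ of sequences.

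To compare with (1), suppose that

$$\|\operatorname{var}(\mathbf y)\|=O(1),\quad \log p=O(n^\xi),\quad p_0=O(n^{\xi_0}),\quad b_{\min}^2\ge\nu_B^2\,q\,n^{-2\xi_{\min}},\quad q\ge n^{\xi_q},\tag{4}$$

with constants $\xi,\xi_0,\xi_{\min},\nu_B>0$ and $\xi_q\ge0$. The hypotheses of Bizuayehu et al. (2022) imply (4) with $\xi_q=0$. Define

$$\Phi(a)=2\xi_{\min}+\max\{a-\xi_q,\ (a-\xi_q)/2\}.$$

**Corollary 3.3:** *Under (4), if $\Phi\{\max(\xi,\xi_0)\}<1$, then $\mathrm P(S\subset S^{(Lp_0)})\to1$.*

Even for $\xi_q=0$, this replaces (1) by $\max(\xi,\xi_0)+2\xi_{\min}<1$ and reduces the number of steps to $O(n^{\xi_0})$. The main gain comes from many responses. Let $q=p_0\asymp n^{0.9}$ and $\log p\asymp n^{0.9}$, let $B_S$ be an orthogonal matrix, and let $\Sigma_\varepsilon=I_q$. Then UFR screens for every $\Sigma$ in Assumption 3.1, although $p_0\log p\asymp n^{1.8}$.

## 4. Blockwise forward regression

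By Theorem 3.2, a run of UFR multiplies the number of missed predictors by at most $\log(ep_0)/h$. This contraction can be repeated on fresh data, a familiar device for iterative estimators (e.g., Jain et al., 2013). Given integers $J$ and $d$, blockwise UFR proceeds as follows.

(i) Form $J$ disjoint blocks of $\lfloor n/J\rfloor$ observations, and start from the empty set.

(ii) For $j=1,\dots,J$, run $\lfloor2^{1-j}d\rfloor$ steps of UFR on block $j$, starting from the set selected so far.

The final set $\widehat S_J$ has fewer than $2d$ elements.

**Theorem 4.1:** *There exist $C$ and $L$ with the following property. Let $h\ge\log p$, $d\ge Lp_0$ and $p_0\{\log(ep_0)/(4h)\}^J<1$. If*

$$n\ge CJ\left\{d+\omega h+\mathcal N(h)/b_{\min}^2\right\},$$

*then $\mathrm P(S\subset\widehat S_J)\ge1-3/p$.*

Any $J>\log_2p_0$ is admissible. In the ultra-high-dimensional case, where $\log p\ge p_0^a$ for a fixed $a>0$, one can take $J$ depending only on $a$. With $h=\log p$ and $d=Lp_0$, the sufficient sample size is then of order

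$$p_0+\omega\log p+\frac{\|\Sigma_\varepsilon\|_F\sqrt{\log p}+\|\Sigma_\varepsilon\|\log p}{b_{\min}^2}.\tag{5}$$

The sparsity need not be known, as the next result shows.

**Corollary 4.2:** *Under (4), let $\xi_0<1$ and $\Phi(\xi)<1$. Take $d=\lceil n/\log n\rceil$ and any fixed $J>\xi_0/\xi$. Then $\mathrm P(S\subset\widehat S_J)\to1$.*

## 5. Lower bounds

The term $p_0$ in (5) is necessary for any method that retains at most $n$ predictors. For the other terms, let $b>0$ and let $\omega_0$ be an integer with $1\le\omega_0\le p_0\le\min(\omega_0q,\sqrt p)$. The restriction $p_0\le\omega_0q$ reflects (2). Let $\mathcal B$ be the class of matrices with exactly $p_0$ nonzero rows, each of norm $b$, and with $\omega\le\omega_0+1$. All these quantities may vary with $n$.

**Theorem 5.1:** *Let $\widehat S$ be any estimator with $|\widehat S|\le\sqrt p$. Then $\inf_{B\in\mathcal B}\mathrm P(S\subset\widehat S)\to0$ as $n\to\infty$ in each of the following cases.*

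*(i) $nb^2\le\mathcal N(\log p)/(16\kappa)$.*

*(ii) $\Sigma_\varepsilon=\operatorname{diag}(\sigma^2,0,\dots,0)$, $nb^2=O\{\mathcal N(\log p)\}$ and $n=o(\omega_0\log p)$.*

By (i), the last term of (5) is necessary for every admissible design and every error covariance. By (ii), the term $\omega\log p$ cannot be reduced in general, however large a constant is placed in the signal condition.

If $\|B\|^2=O(\|\Sigma_\varepsilon\|)$, the last term of (5) absorbs $\omega\log p$ by (2). In ultra-high dimensions, the minimax sample size for screening is then of exact order $p_0+\mathcal N(\log p)/b_{\min}^2$. Taking $\Sigma_\varepsilon=I_q$ shows that the boundary $\Phi(\xi)=1$ in Corollary 4.2 is sharp. Unmodified UFR attains (5) whenever $p_0\log(ep_0)=O(\log p)$.

## 6. Conclusion

Pooling responses lets forward regression screen correlated predictors with $\omega\log p$ observations in place of $p_0\log p$. For isotropic errors, the required squared row norm grows like $\sqrt q$ and not like $q$. The blockwise procedure is rate optimal in ultra-high dimensions, in the sense of Section 5.

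We have not shown that the terms $p_0\log(ep_0)$ in Theorem 3.1 are necessary for unmodified UFR. When $p$ is only polynomial in $p_0$, Theorem 4.1 exceeds (5) by a factor of order $\log p_0$. The overlap can be conservative when the row norms are very unequal. The constants have not been optimized, and we report no numerical study.

## Appendix

### A.1 Lemmas used to prove Theorem 3.2

We assume (3) with $C$ sufficiently large. All other constants are fixed before $C$. Note that (3) gives $p\ge n\ge C$ and $n\ge C\log p$.

**Lemma A.1:** *Let $e\sim N(0,\Omega)$, let $a$ be a fixed vector, and let $x>0$. With probability at least $1-4e^{-x}$,*

$$\big|\|a+e\|^2-\|a\|^2-\operatorname{tr}\Omega\big|\le\tfrac12\|a\|^2+2\|\Omega\|_F\sqrt x+6\|\Omega\|x.$$

**Proof:** By Lemma 1 of Laurent and Massart (2000), each of the two inequalities

$$-2\|\Omega\|_F\sqrt x\le\|e\|^2-\operatorname{tr}\Omega\le2\|\Omega\|_F\sqrt x+2\|\Omega\|x\tag{A1}$$

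fails with probability at most $e^{-x}$. Also, except with probability $2e^{-x}$,

$$2|a^\top e|\le2\|a\|\sqrt{2\|\Omega\|x}\le\tfrac12\|a\|^2+4\|\Omega\|x.\qquad\blacksquare$$

Write $\mathbf z_i=r_i\gamma_i/\|\gamma_i\|$, where $r_i=\|\mathbf z_i\|>0$ and the $\gamma_i\sim N(0,I_p)$ are independent of each other and of the radii. Then $X=\operatorname{diag}(r_i/\|\gamma_i\|)\widetilde X$, where $\widetilde X$ has independent $N(0,\Sigma)$ rows. Put

$$v=3e/\eta,\qquad\alpha=\eta^2/(200K),\qquad\Lambda=36\kappa v,\qquad T_0=S\setminus M_0.$$

Call the radii *typical* if $\max_ir_i^2\le vp$ and the set $I_r=\{i:r_i^2\ge p/2\}$ has at least $\alpha n$ elements. Let $\mathrm P_r$ and $\mathrm E_r$ denote probability and expectation given the radii. Let $\mathcal E$ be the event that

$$p/4\le\|\gamma_i\|^2\le4p\ \text{ for all }i,\qquad\|X_{T_0}\|^2\le\Lambda n,\qquad\max_k\|X_k\|^2\le\Lambda n.$$

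**Lemma A.2:** *The radii are typical with probability at least $1-p^{-2}$. For typical radii, $\mathrm P_r(\mathcal E^c)\le p^{-2}$.*

**Proof:** A coordinate of a uniform unit vector in $\mathbb R^m$ has $2j$th moment

$$\frac{(2j-1)!!}{m(m+2)\cdots(m+2j-2)}.\tag{A2}$$

Since $\mathrm Ez_1^{2j}\le Kj!\,\eta^{-j}$ and $(2j-1)!!\ge j!$, we obtain $\mathrm Er_i^{2j}\le K\eta^{-j}(p+2j)^j$.

With $j=p$, Markov's inequality gives $\mathrm P(r_i^2>vp)\le Ke^{-p}$. With $j=2$ and $\mathrm Er_i^2=p$, the Paley–Zygmund inequality gives $\mathrm P(r_i^2\ge p/2)\ge2\alpha$. By Hoeffding's inequality, the radii are atypical with probability at most $nKe^{-p}+e^{-2\alpha^2n}\le p^{-2}$.

By (A1), the bounds on the $\|\gamma_i\|^2$ fail with probability at most $2ne^{-p/8}$. When they hold, $r_i^2/\|\gamma_i\|^2\le4v$ for all $i$.

The norm of an $n\times m$ standard Gaussian matrix exceeds $\sqrt n+\sqrt m+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). So for a fixed $D$ with $|D|\le n$, we have $\|\widetilde X_D\|^2\le9\kappa n$ except with probability $e^{-n/2}$. Therefore $\mathrm P_r(\mathcal E^c)\le2ne^{-p/8}+(p+1)e^{-n/2}\le p^{-2}$. ∎

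From now on the radii are fixed and typical. Define the constants

$$\lambda=\frac{\alpha}{32\kappa},\qquad\mu=\sqrt{8\Lambda},\qquad c_0=\frac\lambda\mu,\qquad c_1=\frac{c_0}{4\sqrt\Lambda},$$

$$\delta=\min\{\lambda^2/8,\ c_0^2/2,\ \lambda\},\qquad L=\lfloor192\mu/c_0\rfloor+1.$$

By (3), we may assume $|M_0|+(L+1)s\le\alpha n/2\le p/2$. All sets of columns used below are then almost surely linearly independent.

Let $\Sigma^M=\Sigma-\Sigma_{\cdot M}\Sigma_{MM}^{-1}\Sigma_{M\cdot}$ and $\Gamma_M=B^\top\Sigma^MB$. The rows and columns of $\Sigma^M$ indexed by $M$ vanish. Its remaining block is the inverse of a principal submatrix of $\Sigma^{-1}$, so that block has spectrum in $[\kappa^{-1},\kappa]$. Hence, with $T=S\setminus M$,

$$\kappa^{-1}B_T^\top B_T\preceq\Gamma_M\preceq\kappa B_T^\top B_T.\tag{A3}$$

For $k\notin M$, define

$$R(M)=\|Q_MXB\|_F^2,\qquad w_{k,M}=\frac{Q_MX_k}{\|Q_MX_k\|},\qquad G_{k,M}=\|Y^\top w_{k,M}\|^2-\operatorname{tr}\Sigma_\varepsilon.$$

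Adding $k$ to $M$ lowers the residual sum of squares by $G_{k,M}+\operatorname{tr}\Sigma_\varepsilon$. Thus UFR maximizes the centered gain $G_{k,M}$.

Put $H=s\log(es)+\log p$. Call $M\supset M_0$ *open* if $T=S\setminus M$ satisfies $|T|>s\log(es)/h$. For open $M$,

$$H\le2|T|h,\qquad n\frac{\|B_T\|_F^2}{\|B_T\|^2}\ge n\max(1,|T|/\omega)\ge CH/2.\tag{A4}$$

The first inequality uses $|T|\ge1$ and $h\ge\log p$. For the last, (3) gives either $n\ge CH$ or $n\ge C\omega h$.

A *path* is a nonrandom sequence $\pi=(k_1,\dots,k_\ell)$ of distinct indices outside $M_0$, with $0\le\ell\le Ls$. Along a path, write

$$M_t=M_0\cup\{k_1,\dots,k_t\},\quad T_t=S\setminus M_t,\quad b_t=b_{T_t},\quad w_t=w_{k_t,M_{t-1}},\quad G_t=G_{k_t,M_{t-1}}.$$

The vectors $w_1,\dots,w_\ell$ are orthonormal and depend only on $X$. The path is *open* if $M_\ell$ is open, in which case all its prefixes are open.

An open path is *regular* for the data if the following hold with $M=M_\ell$, $T=T_\ell$ and $\phi_k=\|B^\top X^\top Q_MX_k\|$.

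- **(R1)** $R(M)\ge\lambda n\|B_T\|_F^2$.
- **(R2)** For every $D\subset T$, $\ \sum_{k\in D}\|Q_MX_k\|^2G_{k,M}\ge\frac12\sum_{k\in D}\phi_k^2-\delta n^2b_{\min}^2|T|$.
- **(R3)** For $1\le t\le\ell$, $\ \sum_{j=t}^\ell G_j\le2R(M_{t-1})+\delta nb_{\min}^2(\ell-t+1+|T|)$.

**Lemma A.3:** *Fix $A\ge1$. If $C$ is large enough in terms of $A$, then every open path $\pi$ satisfies $\mathrm P_r(\mathcal E,\ \pi\text{ is not regular})\le e^{-AH}$.*

**Proof:** Let $A'=A+1+\log(4L+5)$ and $x=A'H$. By (A4), $x\le2A'|T|h$.

*Step 1: (R1).* We have $R(M)=\min_\Theta\sum_i\|B^\top\mathbf x_i-\Theta^\top\mathbf x_{i,M}\|^2$. On $\mathcal E$, $r_i^2/\|\gamma_i\|^2\ge1/8$ for $i\in I_r$. Hence $R(M)\ge\widetilde R/8$, where $\widetilde R$ is the same minimum computed from the rows of $\widetilde X$ in $I_r$.

By normal regression theory, $\widetilde R$ is distributed as the squared norm of a $N(0,I_\nu\otimes\Gamma_M)$ vector, where $\nu=|I_r|-|M|\ge\alpha n/2$. Using (A1), the inequality $\|\Gamma_M\|_F^2\le\|\Gamma_M\|\operatorname{tr}\Gamma_M$, and then (A3) and (A4), we get

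$$\mathrm P_r\big(\widetilde R<\tfrac\nu2\operatorname{tr}\Gamma_M\big)\le\exp\Big(-\frac{\nu\operatorname{tr}\Gamma_M}{16\|\Gamma_M\|}\Big)\le\exp\Big(-\frac{\alpha CH}{64\kappa^2}\Big)\le e^{-x}.$$

Outside this event, (A3) gives (R1) on $\mathcal E$.

*Step 2: (R2).* Condition on the $\gamma_i$, with $\mathcal E$ holding, and fix $D$. The vectorization of $Y^\top Q_MX_D$ is Gaussian. Its mean has squared norm $\sum_{k\in D}\phi_k^2$, and its covariance is $\Omega=(X_D^\top Q_MX_D)\otimes\Sigma_\varepsilon$. Its squared norm minus $\operatorname{tr}\Omega$ is the left side of (R2). Moreover,

$$\|\Omega\|\le\Lambda n\|\Sigma_\varepsilon\|,\qquad\|\Omega\|_F\le\Lambda n\sqrt{|T|}\,\|\Sigma_\varepsilon\|_F.$$

Thus $2\|\Omega\|_F\sqrt x+6\|\Omega\|x\le12A'\Lambda n|T|\mathcal N(h)\le\delta n^2b_{\min}^2|T|$. By Lemma A.1, the inequality for $D$ fails with probability at most $4e^{-x}$.

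*Step 3: (R3).* Keep the same conditioning, fix $t$, and put $m=\ell-t+1$. The vector $(Y^\top w_j)_{j=t}^\ell$ is Gaussian with covariance $\Omega=I_m\otimes\Sigma_\varepsilon$. By Bessel's inequality, its mean has squared norm at most $R(M_{t-1})$. Here

$$2\|\Omega\|_F\sqrt x+6\|\Omega\|x\le12A'(m+|T|)\mathcal N(h)\le\delta nb_{\min}^2(m+|T|).$$

By Lemma A.1, the inequality for $t$ fails with probability at most $4e^{-x}$.

The total failure probability is at most $\{1+4(2^s+Ls)\}e^{-x}\le(4L+5)e^{-(A'-1)H}\le e^{-AH}$. ∎

The next lemma is deterministic. Grouping by magnitude to obtain a linear step count is in the spirit of Zhang (2011).

**Lemma A.4:** *On $\mathcal E$ the following hold.*

*(i) If an open path of length $\ell$ is regular, then $\max_{k\notin M_\ell}G_{k,M_\ell}\ge c_0^2nb_\ell^2$.*

*(ii) If the first $Ls$ selections of UFR form an open path, then some prefix of it, possibly empty or the whole path, is not regular.*

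**Proof:** (i) Write $M=M_\ell$, $T=T_\ell$ and $R=R(M)$. Define $g\ge0$ by $ng^2=\max(0,\max_kG_{k,M})$, and let $\rho_k=(\phi_k^2-2\Lambda n^2g^2)_+^{1/2}$ for $k\in T$.

The left side of (R2) is at most $|D|\Lambda n^2g^2$. Taking $D=\{k\in T:\rho_k>0\}$ gives

$$\sum_{k\in T}\rho_k^2\le2\delta n^2b_{\min}^2|T|\le2\delta n^2\|B_T\|_F^2.$$

Since $\phi_k\le\sqrt{2\Lambda}\,ng+\rho_k$, the Cauchy–Schwarz inequality yields

$$R=\sum_{k\in T}\beta_{(k)}^\top B^\top X^\top Q_MX_k\le\sqrt{2\Lambda}\,ng\sum_{k\in T}\|\beta_{(k)}\|+\sqrt{2\delta}\,n\|B_T\|_F^2.$$

By (R1), the last term is at most $R/2$. Hence

$$\lambda n\|B_T\|_F^2\le R\le\mu ng\sum_{k\in T}\|\beta_{(k)}\|.\tag{A5}$$

The last sum is at most $\sqrt{|T|}\,\|B_T\|_F$. So $g\ge c_0b_\ell>0$, which proves (i).

Writing $R=2R-R$ and using both sides of (A5), we also obtain

$$R\le n\sum_{k\in T}\big(2\mu g\|\beta_{(k)}\|-\lambda\|\beta_{(k)}\|^2\big)\le2\mu ng\sum_{k\in T_0}\|\beta_{(k)}\|\,\mathbf 1\{\|\beta_{(k)}\|\le2g/c_0\}.\tag{A6}$$

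(ii) Suppose that every prefix is regular. By (i), $G_t=ng_t^2$ with $g_t\ge c_0b_{\min}$ for all $t\le Ls$. Apply (R3) to the whole path. We have $\delta nb_{\min}^2\le G_j/2$ for each $j$. By (R1) for the prefix of length $t-1$, we also have $\delta nb_{\min}^2|T_{Ls}|\le R(M_{t-1})$. Therefore $\sum_{j=t}^{Ls}G_j\le6R(M_{t-1})$, and (A6) gives

$$\sum_{j=t}^{Ls}g_j^2\le12\mu g_t\sum_{k\in T_0}\|\beta_{(k)}\|\,\mathbf 1\{\|\beta_{(k)}\|\le2g_t/c_0\}.$$

For $i\in\mathbb Z$, let $m_i$ be the number of steps with $2^i\le g_t<2^{i+1}$. If $m_i>0$, apply the last display at the first such step. Its left side is at least $m_i4^i$, so

$$m_i\le24\mu\sum_{k\in T_0}2^{-i}\|\beta_{(k)}\|\,\mathbf 1\{2^{-i}\|\beta_{(k)}\|\le4/c_0\}.$$

For each $k$, the sum over $i$ is geometric and at most $8/c_0$. Thus $Ls=\sum_im_i\le192\mu s/c_0$, contradicting the definition of $L$. ∎

Let $\theta_{k,M}=B^\top\Sigma^M_{\cdot k}/\Sigma^M_{kk}$. This is the coefficient of $x_k$ in the population regression of $\mathbf y$ on $\mathbf x_{M\cup\{k\}}$. Call step $t$ of an open path *spurious* if $\|\theta_{k_t,M_{t-1}}\|\le c_1b_{t-1}$. This property is nonrandom. Let $u(\pi)$ be the number of spurious steps of $\pi$.

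For open $M$ and $T=S\setminus M$,

$$\sum_{k\notin M}\|\theta_{k,M}\|^2\le\kappa^2\|\Sigma^MB\|_F^2\le\kappa^4s\,b_T^2.\tag{A7}$$

So at most $\kappa^4s/c_1^2$ choices of the next index give a step that is not spurious.

The next lemma is the key to the proof. It uses a martingale form of the Bartlett decomposition (Anderson, 2003) and the Gaussian linearization of Hsu et al. (2012).

**Lemma A.5:** *For an open path $\pi$ of length $\ell$, let $\mathcal A_\pi$ be the event that $G_t\ge c_0^2nb_{t-1}^2$ for all $t\le\ell$. Then $\mathrm P_r(\mathcal E\cap\mathcal A_\pi)\le p^{-2u(\pi)}$.*

**Proof:** *Step 1: decomposition.* Let $m_0=|M_0|$. List the predictors in $M_0$, then $k_1,\dots,k_\ell$, then those in $T_\ell$. The list has at most $p/2$ entries. Gram–Schmidt orthonormalization in $L^2$ turns it into variables $o_j^\top\mathbf z$, where the $o_j\in\mathbb R^p$ are nonrandom and orthonormal.

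Put $Z_j=(o_j^\top\mathbf z_i)_{i\le n}$. Then $XB=\sum_jZ_jf_j^\top$ for nonrandom $f_j\in\mathbb R^q$, and $\sum_{j>m_0+t}f_jf_j^\top=\Gamma_{M_t}$. The terms with $j\le m_0+t$ form the population regression on $\mathbf x_{M_t}$. Since $w_t$ is orthogonal to the columns of $X_{M_{t-1}}$,

$$B^\top X^\top w_t=\|Q_{M_{t-1}}X_{k_t}\|\,\theta_{k_t,M_{t-1}}+V_t,\qquad V_t=\sum_{j>m_0+t}(Z_j^\top w_t)f_j.\tag{A8}$$

The vector $w_t$ is a function of $Z_1,\dots,Z_{m_0+t}$.

*Step 2: a joint tail bound.* Given the radii and $Z_1,\dots,Z_{j-1}$, the entries of $Z_j$ are independent. The $i$th entry is a coordinate of a uniform vector on a sphere of radius at most $r_i$ in dimension $p-j+1\ge p/2$. It is symmetric, and by (A2) its even moments are at most those of $N(0,2v)$. So the conditional expectation of $\exp(a^\top Z_j)$ is at most $\exp(v\|a\|^2)$ for every $a\in\mathbb R^n$.

For fixed $\zeta_1,\dots,\zeta_\ell\in\mathbb R^q$,

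$$\sum_t\zeta_t^\top V_t=\sum_jZ_j^\top\Big\{\sum_{t:\,m_0+t<j}(\zeta_t^\top f_j)w_t\Big\}.$$

The vector in braces is a function of $Z_1,\dots,Z_{j-1}$. Its squared norm is the nonrandom number $\sum_{t:\,m_0+t<j}(\zeta_t^\top f_j)^2$. Integrating out the $Z_j$ in reverse order gives

$$\mathrm E_r\exp\Big(\sum_t\zeta_t^\top V_t\Big)\le\exp\Big(v\sum_t\zeta_t^\top\Gamma_{M_t}\zeta_t\Big).\tag{A9}$$

By (A3) and $T_t\subset T_{t-1}$, we have $\|\Gamma_{M_t}\|\le\kappa\omega b_{t-1}^2$ and $\operatorname{tr}\Gamma_{M_t}\le\kappa sb_{t-1}^2$. Put $\tau_t=(8v\kappa\omega b_{t-1}^2)^{-1}$ and fix $U\subset\{1,\dots,\ell\}$. Average (A9) over independent $\zeta_t\sim N(0,2\tau_tI_q)$ for $t\in U$, with $\zeta_t=0$ otherwise. Since $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$,

$$\mathrm E_r\exp\Big(\sum_{t\in U}\tau_t\|V_t\|^2\Big)\le\prod_{t\in U}\det(I_q-4v\tau_t\Gamma_{M_t})^{-1/2}\le\exp\Big(\frac{|U|s}{2\omega}\Big).$$

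Call $V_t$ *large* if $\|V_t\|>c_0\sqrt n\,b_{t-1}/4$. By Markov's inequality and $n\ge C(s+\omega\log p)$,

$$\mathrm P_r(V_t\text{ is large for all }t\in U)\le\exp\Big\{-\frac{|U|}{\omega}\Big(\frac{c_0^2n}{128v\kappa}-\frac s2\Big)\Big\}\le p^{-4|U|}.\tag{A10}$$

*Step 3: the errors.* Condition on the $\gamma_i$, with $\mathcal E$ holding. The $G_t$ are then independent, because the $w_t$ are orthonormal and the errors are Gaussian.

Suppose that step $t$ is spurious and $V_t$ is not large. Then (A8) gives $\|B^\top X^\top w_t\|\le c_0\sqrt n\,b_{t-1}/2$. By Lemma A.1 with $x=4\log p$, except with probability $4p^{-4}$,

$$G_t\le\tfrac38c_0^2nb_{t-1}^2+24\mathcal N(h)<c_0^2nb_{t-1}^2.$$

Now sum over the possible sets $U$ of spurious steps at which $V_t$ is large. By (A10),

$$\mathrm P_r(\mathcal E\cap\mathcal A_\pi)\le\sum_Up^{-4|U|}(4p^{-4})^{u(\pi)-|U|}=(5p^{-4})^{u(\pi)}\le p^{-2u(\pi)}.\qquad\blacksquare$$

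### A.2 Proof of Theorems 3.1 and 3.2

Set $C_1=L\log(\kappa^4c_1^{-2}+3)$, and use Lemma A.3 with $A=2C_1+4$.

Suppose that $\mathcal E$ holds and the conclusion of Theorem 3.2 fails. Then the first $Ls$ selections form an open path. By Lemma A.4(ii), it has a shortest prefix $\pi$ that is not regular. All proper prefixes of $\pi$ are regular, and UFR maximizes the gain at each step. So $\mathcal A_\pi$ holds by Lemma A.4(i).

By Lemmas A.3 and A.5 and the inequality $\min(x,y)\le\sqrt{xy}$,

$$\mathrm P_r(\mathcal E,\ \text{failure})\le\sum_{\pi\text{ open}}\min\{p^{-2u(\pi)},e^{-AH}\}\le e^{-AH/2}\sum_{\pi\text{ open}}p^{-u(\pi)}.$$

Give weight $1/p$ to a spurious step and weight $1$ to any other step. By (A7), the possible next steps after an open path have total weight at most $\kappa^4s/c_1^2+1$. Hence

$$\sum_{\pi\text{ open}}p^{-u(\pi)}\le\sum_{\ell=0}^{Ls}\Big(\frac{\kappa^4s}{c_1^2}+1\Big)^\ell\le\Big(\frac{\kappa^4s}{c_1^2}+2\Big)^{Ls}\le e^{C_1H}.$$

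Thus $\mathrm P_r(\mathcal E,\ \text{failure})\le e^{-2H}\le p^{-2}$. Together with Lemma A.2, this proves Theorem 3.2.

For Theorem 3.1, take $M_0=\emptyset$ and $h=p_0\log(ep_0)+\log p$, and double $C$. Then (3) holds, and the number of missed predictors is less than one. ∎

### A.3 Proof of Theorem 4.1

Take $C$ to be ten times the constant of Theorem 3.2. Let $\varrho=\log(ep_0)/(4h)\le1/2$, and let $s_j$ be the number of relevant predictors missed after stage $j$. Thus $s_0=p_0$.

Condition on the first $j-1$ blocks, and suppose that $1\le s_{j-1}\le p_0\varrho^{j-1}$. The starting set for stage $j$ is then nonrandom and has fewer than $2d$ elements. The integer $Ls_{j-1}$ is at most $2^{1-j}d$, so the stage runs for at least $Ls_{j-1}$ steps.

The block has at least $n/(2J)$ observations. With $4h$ in place of $h$, the bracket in (3) is at most $5(d+\omega h)$, and $\mathcal N(4h)\le4\mathcal N(h)$. So Theorem 3.2 applies and gives $s_j\le\varrho s_{j-1}$, except with probability $3p^{-2}$. The same inequality is trivial if $s_{j-1}=0$.

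By induction, $s_J\le p_0\varrho^J<1$ with probability at least $1-3Jp^{-2}\ge1-3/p$. ∎

### A.4 Proof of Corollaries 3.3 and 4.2

Since $\operatorname{var}(\mathbf y)=B^\top\Sigma B+\Sigma_\varepsilon$, condition (4) gives $\|B\|=O(1)$, $\|\Sigma_\varepsilon\|=O(1)$ and $\|\Sigma_\varepsilon\|_F=O(\sqrt q)$. If $h\le n^{a+o(1)}$, then by (2),

$$\frac{\omega h}{n}+\frac{\mathcal N(h)}{nb_{\min}^2}=O\Big\{n^{2\xi_{\min}-1}\Big(\frac hq+\sqrt{\frac hq}\Big)\Big\}\le n^{\Phi(a)-1+o(1)}.$$

For Corollary 3.3, take $h=p_0\log(ep_0)+\log p$ and $a=\max(\xi,\xi_0)$. Since $\omega\ge1$, both conditions of Theorem 3.1 hold for large $n$.

For Corollary 4.2, take $h=\max(\log p,n^\xi)$ and $a=\xi$. Then $d=o(n)$, $d\ge Lp_0$ for large $n$, and $p_0\{\log(ep_0)/(4h)\}^J\le n^{\xi_0-J\xi+o(1)}\to0$. So Theorem 4.1 applies. ∎

### A.5 Proof of Theorem 5.1

Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$.

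*Case (i).* We use a second moment argument, with a prior of the kind used by Laurent et al. (2012). Let $B^0$ have its first $p_0-1$ rows of the form $be_j^\top$, with each $j$ used at most $\omega_0$ times, and all other rows zero. Inserting any row of norm $b$ at a position $k\ge p_0$ gives $\|B\|^2\le(\omega_0+1)b^2$. By (2), the resulting matrix lies in $\mathcal B$.

Let $\mathrm P_0$ be the law of the data under $B^0$. Let $\mathrm P_k$ be the mixture obtained by drawing row $k$ from a prior supported on vectors of norm $b$ in the range of $\Sigma_\varepsilon$. For independent draws $\beta,\beta'$ from this prior,

$$\mathrm E_0\{(d\mathrm P_k/d\mathrm P_0)^2\mid X\}=\mathrm E_{\beta,\beta'}\exp(\|X_k\|^2\beta^\top\Sigma_\varepsilon^{+}\beta'),\tag{A11}$$

where $\Sigma_\varepsilon^+$ is the Moore–Penrose inverse. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Sigma_\varepsilon$, with orthonormal eigenvectors $v_j$. We choose the prior according to which term of $\mathcal N(\log p)$ is larger, and bound (A11) on the event $\|X_k\|^2\le2\kappa n$.

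- If $nb^2\le\lambda_1\log p/(8\kappa)$, take $\beta=bv_1$. Then (A11) equals $\exp(\|X_k\|^2b^2/\lambda_1)\le p^{1/4}$.
- Otherwise $nb^2\le\|\Sigma_\varepsilon\|_F\sqrt{\log p}/(8\kappa)$. Take $\beta=b\|\Sigma_\varepsilon\|_F^{-1}\sum_j\pm\lambda_jv_j$ with independent fair signs. Then (A11) equals

$$\prod_j\cosh\Big(\frac{\|X_k\|^2b^2\lambda_j}{\|\Sigma_\varepsilon\|_F^2}\Big)\le\exp\Big(\frac{\|X_k\|^4b^4}{2\|\Sigma_\varepsilon\|_F^2}\Big)\le p^{1/32}.$$

By Chebyshev's inequality, $\mathrm P(\|X_k\|^2>2\kappa n)=O(1/n)$ uniformly in $k$. The Cauchy–Schwarz inequality now gives

$$\mathrm P_k(k\in\widehat S)\le O(1/n)+\{p^{1/4}\,\mathrm P_0(k\in\widehat S)\}^{1/2}.$$

The average of $\mathrm P_0(k\in\widehat S)$ over $k\ge p_0$ is at most $2p^{-1/2}$. By concavity, the average of $\mathrm P_k(k\in\widehat S)$ is $O(n^{-1}+p^{-1/8})$, which proves the claim.

*Case (ii).* We use Fano's inequality, as in Wainwright (2009). Fix $p_0-\omega_0$ rows of the form $be_j^\top$ with $j\ge2$, using each $j$ at most $\omega_0$ times. Place $\omega_0$ further rows $be_1^\top$ on a uniformly random subset $T$ of the remaining positions, of which there are at least $p/2$. Every resulting matrix lies in $\mathcal B$.

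Only the first response depends on $T$, and its variance is at most $\sigma^2+\kappa\omega_0b^2$. Since the normal law maximizes entropy for a given variance, the mutual information satisfies

$$I(T;X,Y)\le\frac n2\log\Big(1+\frac{\kappa\omega_0b^2}{\sigma^2}\Big)=\frac n2\log\Big\{1+O\Big(\frac{\omega_0\log p}{n}\Big)\Big\}=o(\omega_0\log p).$$

The last step uses $\omega_0\log p/n\to\infty$. A fixed set of size at most $\sqrt p$ contains $T$ with probability at most $(2/\sqrt p)^{\omega_0}$. Fano's inequality therefore gives

$$\mathrm P(T\subset\widehat S)\le\frac{I(T;X,Y)+\log2}{\omega_0\log(\sqrt p/2)}\to0.\qquad\blacksquare$$
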